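# Optimal Face Identification for Bounded Variable Linear Programs: An Almost Linear Randomized Reduction to Small Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programs with $m$ equations and $n$ variables subject to lower and upper bounds. For every fixed $\varepsilon\in(0,1]$, we give a Las Vegas algorithm that finds the optimal face and an exact strictly complementary solution, or reports that there is no optimal solution. In expectation it uses $n^{1+\varepsilon}m^{O(1/\varepsilon)}$ arithmetic operations and calls to a solver for standard form programs with $O(m)$ rows and $O(m^2\log m)$ columns. No starting point, nondegeneracy assumption or condition number is involved.

Three bounds on the expected number of operations follow. For arbitrary real data it is $n^{1+\varepsilon}2^{O(\sqrt{m\log m})}$. For an integer constraint matrix it is $O(n^{1+\varepsilon})$ plus a polynomial in $m$ and the length of the largest entry, whatever the rational costs, right-hand side and bounds. Given any strongly polynomial algorithm for linear programming, it is $O(n^{1+\varepsilon}+m^{O(1/\varepsilon^2)})$ for all rational data.

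**Key words.** bounded variables, finite termination, least absolute deviations, linear programming, optimal face, optimal partition, random sampling, strong polynomiality

**AMS subject classifications.** 90C05, 68W20, 65K05

## 1. Introduction.

An optimal face identification method determines which variables of a linear program lie at a bound in every optimal solution. It also produces an exact solution whose other variables lie strictly between their bounds.

The methods of Ye [24] and Mehrotra and Ye [17] do this by projecting a late interior-point iterate. Williams, El-Bakry, and Tapia [23] adapted them to two-sided bounds by weighting each variable with its distance to the nearer bound. Their guarantees take effect once the duality gap falls below a threshold that depends on the unknown solution set.

Behind that work lies a basic question: how much do upper bounds add to the cost of an exact solution? A simplex pivot or an interior-point iteration handles them at almost no charge. For the total work, measured independently of the sizes of the numbers, the two cases have been far apart.

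Without upper bounds, Clarkson's algorithm [4] reduces a program with $m$ equations and $n$ variables to programs whose size depends only on $m$. Its overhead is linear in $n$ and polynomial in $m$. It relies on the fact that some optimal solution has at most $m$ nonzero variables, so that the other columns can be discarded. With upper bounds, a column cannot be discarded until we know which of its two bounds is active. Writing the bounds as equations replaces $m$ by $m+n$. To our knowledge, all earlier data-independent bounds that are almost linear in $n$ grow at least exponentially with $m$.

In this paper we prove the counterpart of Clarkson's theorem for bounded variables, at the price of a factor $n^{\varepsilon}$ (Theorem 5.1). The reduction is randomized, always correct, and valid for arbitrary real data. Section 5 derives from it the three bounds in the abstract. The first two are unconditional. The third assumes a strongly polynomial algorithm for linear programming, such as the one announced in [20]. The results also apply to exact least absolute deviations regression.

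### 1.1. Background.

The problem is

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad l\le x\le u, \tag{1}$$

where $A\in\mathbf R^{m\times n}$ has columns $a_j$ and arbitrary rank, $m,n\ge2$, and $l_j<u_j$ for all $j$. Infinite bounds are allowed.

Suppose that (1) has an optimal solution. Let $\mathcal N_l$ and $\mathcal N_u$ contain the indices for which $x_j=l_j$, respectively $x_j=u_j$, in every optimal solution, and let $\mathcal B$ contain the rest. This *optimal partition* determines the optimal face. By the theorem of Goldman and Tucker [9], there are an optimal $x$ and a vector $y$ such that

- $l_j<x_j<u_j$ and $c_j-a_j^Ty=0$ for $j\in\mathcal B$;
- $c_j-a_j^Ty$ is positive on $\mathcal N_l$ and negative on $\mathcal N_u$.

Such a pair is called *strictly complementary*.

By shifting and scaling the variables, and splitting the free ones, we bring (1) to the form

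$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad -1\le x_j\le1\ \ (j\in S),\quad x_j\ge0\ \ (j\in H). \tag{2}$$

From now on a *program* is a problem of the form (2). The variables in $S$ are *boxed* and those in $H$ are *one-sided*. The program is *standard* if $S=\emptyset$.

For a multiplier $\pi=(y,\tau)$ with $\tau\in\{0,1\}$, put

$$r_j=\tau c_j-a_j^Ty,\qquad D(\pi)=b^Ty-\sum_{j\in S}|r_j|.$$

Note that $r_j$ is a linear function of the *extended column* $\bar a_j=(a_j,c_j)$. Whenever $Ax=b$,

$$\tau c^Tx-D(\pi)=\sum_{j\in S}\bigl(|r_j|+r_jx_j\bigr)+\sum_{j\in H}r_jx_j. \tag{3}$$

We call $\pi$ *dual feasible* if $r_j\ge0$ for all $j\in H$. A program is *proper* if it has a dual feasible multiplier with $\tau=1$. A proper program is either infeasible or has an optimal solution.

To *solve* a proper program is to return an optimal solution or to report infeasibility. To *certify* it is to solve it and also return a dual feasible $\pi$ such that

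- $\tau=1$ and $D(\pi)$ is the optimal value, if the program is feasible;
- $\tau=0$ and $D(\pi)>0$, if it is infeasible.

### 1.2. Algorithmic Framework.

The algorithm does not try to fix a boxed variable. It only determines which bound is nearer at the optimum, and then deletes the other. The variable becomes one-sided, and one-sided variables can be handled by sampling.

To find the nearer bounds, we select a small set of boxed columns that dominates the others many times over, in every direction. The selected columns are treated exactly, by recursion. The remaining columns are treated approximately, with an error that is small relative to their own contribution. The resulting duality gap is too small to let a dominating variable cross the middle of its range.

Fix an integer $L\ge1$, the depth of the recursion, and put

$$d=m+L+2,\qquad F=\lceil n^{1/L}\rceil,\qquad k_i=2dF^{\,i}\quad(0\le i\le L).$$

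**ALGORITHM 1** (Bound Elimination at Level $i$).
*Given a proper program with at most $m+L-i$ rows and at most $k_i$ boxed variables:*

1. *If $i=0$, write the upper bounds as equations, pass the resulting standard program to the solver, and return.*
2. *Set to zero and remove all boxed variables with $\bar a_j=0$.*
3. *While $|S|>k_{i-1}$, apply Procedure 1 of Section 4.2 with $t=F^{\,i-1}$. If it solves the program, return. Otherwise it makes at least $t$ boxed variables one-sided.*
4. *Solve the remaining program and undo the changes of variables.*

The auxiliary programs in Step 3 and the program in Step 4 have at most $k_{i-1}$ boxed variables. They are reduced by sampling (Lemma 3.4) to calls at level $i-1$.

### 1.3. Notation.

Cost means the expected number of arithmetic operations, comparisons and random bits. Subscripts by index sets denote subvectors and column submatrices, and $e_j$ is a unit vector. Logarithms are binary unless written $\ln$.

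In Sections 3 and 4, the program under discussion has $m'<d$ rows and $N$ columns. The letter $q$ stands for a quantity bounded by a fixed polynomial in $d$ and $\log N$. Its value may change from line to line.

Let $s=O(d^2\log d)$ be the sample size of Lemma 3.3. A program is *lean* if it has at most $s+2d$ one-sided variables. A proper standard program is *small* if it has at most $3d$ rows and $2s+6d$ columns. We are given a solver for small programs, whose cost is at most $C\ge1$.

Section 2 reviews earlier work, and Section 3 collects the tools. Section 4 shows how to eliminate bounds and how to recover the optimal face. Section 5 contains the main theorem and its consequences, and Section 6 lists what remains open.

## 2. Historical Overview.

Dantzig [7] showed in 1955 that the simplex method can carry upper bounds without enlarging its basis. Finite termination for interior-point methods was established by Ye [24] and Mehrotra and Ye [17], and was extended to bounded variables in [23].

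The interior-point method of van den Brand et al. [3] treats two-sided bounds in about $nm+m^{2.5}$ operations, times logarithmic factors in the accuracy and the magnitudes of the data. When an exact solution is required, those factors depend on the lengths of the numbers in $A,b,c,l,u$.

Tardos [21] and Vavasis and Ye [22] removed the dependence on everything but the constraint matrix. Dadush, Natura, and Végh [6] accelerated Tardos's framework by using approximate solvers. Applied to (1), these results give bounds that are at least cubic in $n$, even when $m$ is small.

A second line of work regards $m$ as a parameter. Megiddo [15] solved linear programs of fixed dimension in linear time. Zemel [25] and Megiddo and Tamir [16] extended his multidimensional search to classes that contain (1). Cslovjecsek et al. [5] obtained nearly linear bounds for block-structured programs with a fixed number of linking equations. All of these bounds are at least exponential in $m$. For standard programs, Clarkson's reduction [4] combines with the algorithms of Kalai [13] and of Matoušek, Sharir, and Welzl [14] to give a subexponential dependence on $m$.

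Our proof borrows several ideas:

- Proving from an approximate solution that a constraint can be deleted goes back to Tardos [21].
- Lemma 3.3 is Clarkson's reweighting argument [4].
- The bases in Lemma 3.5 are approximate barycentric spanners [2]. They are computed by tournament pivoting [10] and peeled off in the manner of Agarwal, Har-Peled, and Yu [1].
- The model in Section 4.1 uses a surrogate constraint in the sense of Glover [8].

The new step is Theorem 4.3. It deletes $t$ bounds at once, using few exact solutions of programs with only $O(dt)$ boxed variables, and it needs no condition measure.

## 3. Technical Results.

The first lemma tells us when a bound can be deleted.

**LEMMA 3.1.** *Let (2) be proper, let $\pi$ be dual feasible, and let $\gamma>0$. Assume one of the following:*

*(i) $\tau=1$ and $c^T\hat x-D(\pi)\le\gamma$ for some feasible $\hat x$;*

*(ii) $\tau=0$ and $-D(\pi)\le\gamma$.*

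*Let $E=\{j\in S:|r_j|\ge\gamma\}$ and $\sigma_j=\operatorname{sign}r_j$. Deleting the bounds $\sigma_jx_j\le1$ for $j\in E$ does not change the set of optimal solutions. In the variables $1+\sigma_jx_j\ge0$, $j\in E$, the relaxed problem is a proper program.*

*Proof.* Let $x$ be feasible for the relaxed problem. In case (i) assume also that $c^Tx\le c^T\hat x$. The left side of (3) is at most $\gamma$, and every term on the right is nonnegative. For $j\in E$ we obtain

$$|r_j|(1+\sigma_jx_j)\le\gamma\le|r_j|.$$

Hence $\sigma_jx_j\le0$, and $x$ satisfies the deleted bounds. In case (ii) the two feasible sets therefore coincide. In case (i) they contain the same points of value at most $c^T\hat x$. This proves the first claim.

Under $\pi$, the new one-sided variables have reduced costs $|r_j|>0$. In case (i), $\pi$ itself shows that the relaxed program is proper. In case (ii), take a dual feasible multiplier of (2) with $\tau=1$ and add a large multiple of $\pi$. □

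Next we show that certificates can be recovered from primal solutions. This spares us any tie-breaking rule for degenerate programs.

**LEMMA 3.2.**

*(a) A solution of a consistent system $M^Ty\le f$, with $N$ inequalities and $m'$ unknowns, can be found by solving $2m'$ proper standard programs with $N$ columns and at most $m'$ rows.*

*(b) A proper program can be certified by solving the following proper programs: the program itself; at most one program with the same boxed variables and $2m'$ additional one-sided variables; and $2m'$ standard programs with at most $m'$ rows and $2N+4m'$ columns.*

*In both cases the remaining work is at most $qN$.*

*Proof.* (a) The two programs $\min\{f^Tz:Mz=\pm e_1,\ z\ge0\}$ are proper. By duality their values are $\sup y_1$ and $-\inf y_1$ over the system, with infeasibility meaning $+\infty$. Fix $y_1$ at a finite end of its range, or at zero if the range is the whole line. The system remains consistent. Substitute this value and continue with $y_2$.

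(b) Suppose that $x$ is optimal. By (3), the multiplier $(y,1)$ is a certificate exactly when

- $r_j\ge0$ for every variable that is not at an upper bound, and
- $r_j\le0$ for every variable that is not at its lower bound.

This system is consistent by duality, and (a) applies.

If the program is infeasible, replace $c$ by zero and add one-sided variables with columns $\pm e_1,\dots,\pm e_{m'}$ and cost one. The new program is proper and feasible, and its value is positive. If $(y,1)$ certifies it, then $(y,0)$ certifies the original program. □

A *restriction* of (2) is obtained by setting some one-sided variables to zero and removing them. A restriction of a proper program is proper, and it has the same function $D$.

**LEMMA 3.3.** (after Clarkson [4]) *There is an $s=O(d^2\log d)$ such that a proper program can be solved by certifying an expected number $O(d\log(2N))$ of restrictions, each with at most $s$ one-sided variables. The remaining cost is at most $qN$.*

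*Proof.* We may assume that $|H|>s$. Give each $j\in H$ weight one, and repeat the following trial.

Draw $s$ indices from $H$ independently, with probabilities proportional to the weights. Certify the restriction to these indices, obtaining $\pi$, and let $V=\{j\in H:r_j<0\}$. If $V$ carries at most a fraction $1/(3d)$ of the total weight, call the trial successful and double the weights in $V$.

Stop after $K=\lfloor3d\ln|H|\rfloor+1$ successful trials. Return the best feasible solution seen, or report infeasibility if there was none.

The possible sets $V$ are cut out of the vectors $\bar a_j$ by homogeneous open halfspaces. They therefore form a family of VC-dimension at most $d$. By the $\epsilon$-net theorem [12], a sample of size $O(d^2\log d)$ meets every such set of relative weight greater than $1/(3d)$, with probability at least $1/2$. The sample does not meet $V$. Thus each trial succeeds with probability at least $1/2$, whichever certificate is returned.

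The output is clearly correct if the program is infeasible. Otherwise there is an optimal $x^*$ whose support $H^*$ in $H$ has at most $m'$ elements: fix the boxed variables at optimal values and take a basic optimal solution.

Suppose that $V\cap H^*=\emptyset$ in some trial. Then (3) gives $\tau c^Tx^*\ge D(\pi)$. This forces $\tau=1$, and the solution of that restriction is optimal for the whole program.

If there is no such trial, every successful trial doubles a weight in $H^*$. Comparing the largest of these weights with the total weight gives

$$2^{K/d}\le|H|\Bigl(1+\frac1{3d}\Bigr)^K\le|H|\exp\Bigl(\frac K{3d}\Bigr).$$

Since $\ln2>2/3$, this contradicts $K>3d\ln|H|$. □

**LEMMA 3.4.** *A proper standard program can be solved at cost $q(C+N)$. Moreover, suppose that lean proper programs with at most $m'$ rows and $k$ boxed variables can be solved at cost $T$. Then every proper program with at most $m'$ rows and $k$ boxed variables can be certified at cost $q(T+C+N)$.*

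*Proof.* For a standard program, apply Lemma 3.3 and certify each restriction by Lemma 3.2. All programs that arise are small.

In the general case, Lemma 3.2 certifies a restriction by solving at most two lean programs and $2m'$ standard programs. By Lemma 3.3 and the first claim, we can therefore solve the program at cost $q(T+C+N)$. One more application of Lemma 3.2 gives the certificate. □

The dominating columns are found by Gaussian elimination. In form (2), each boxed column has already been scaled by half the length of its interval, so this is a column-scaled elimination.

**LEMMA 3.5.** *Let $k=|S|\ge d(t+1)$, where $t\ge1$, and suppose that $\bar a_j\ne0$ for all $j\in S$. In $O(d^3k\log k)$ operations we can find disjoint nonempty sets $J_1,\dots,J_{t+1}\subseteq S$, each indexing linearly independent extended columns, with the following property. For every $i$ and every $j\in S\setminus(J_1\cup\dots\cup J_{i-1})$,*

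$$\bar a_j=\sum_{v\in J_i}\alpha_v\bar a_v\quad\text{for some }\alpha\text{ with }\|\alpha\|_1\le(2k)^d. \tag{4}$$

*Proof.* We first claim that any finite family $(f_j)$ in $\mathbf R^d$ has an independent subfamily that represents every member with coefficients of $\ell_1$-norm at most $2^d-1$. We use induction on the dimension, the case of dimension zero being trivial.

If all first coordinates vanish, drop that coordinate. Otherwise choose a member $f_0$ whose first coordinate has the largest magnitude. Eliminate that coordinate by forming $f_j'=f_j-\mu_jf_0$, where $|\mu_j|\le1$. By induction $f_j'=\sum_v\alpha_vf_v'$ over an independent subfamily, with $\|\alpha\|_1\le2^{d-1}-1$. Then

$$f_j=\sum_v\alpha_vf_v+\Bigl(\mu_j-\sum_v\alpha_v\mu_v\Bigr)f_0.$$

The vectors on the right are independent, and the coefficients have norm at most $2^d-1$. This proves the claim. For at most $2d$ vectors the construction takes $O(d^3)$ operations.

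Now place the extended columns at the leaves of a binary tree of height $\lceil\log k\rceil$. At each inner node, store the subfamily selected from the union of the families at its children. The family at the root represents every leaf with coefficient norm at most $2^{d\lceil\log k\rceil}\le(2k)^d$.

Take this family as $J_1$. Empty its leaves, recompute their ancestors, and take the new root family as $J_2$. Continue in the same way. Building the tree takes $O(d^3k)$ operations, and each extraction takes $O(d^4\log k)$. □

Finally, we use the central-cut ellipsoid method in the following form.

**LEMMA 3.6.** (Grötschel–Lovász–Schrijver [11, Theorem 3.2.1]) *Let $\rho\ge1$, and let $\beta\in(0,1/2)$ be rational. There is a method that proposes $O(\rho^2\log(\rho/\beta))$ points $w^1=0,w^2,\dots$ in $\mathbf R^\rho$, receives a nonzero vector $f^i$ after proposing $w^i$, and ensures that*

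$$\{w\in[-1,1]^\rho:\ (f^i)^Tw\le(f^i)^Tw^i\text{ for all }i\}$$

*has volume at most $\beta^\rho$. The points $w^i$ are rational. Their lengths and the number of operations are polynomial in $\rho$ and $\log(1/\beta)$.*

For $\rho=1$ this is bisection. Real vectors $f^i$ are normalized and then rounded by comparisons, as the tolerance in the cited theorem permits.

## 4. Mathematical Models and Solution Techniques.

In Sections 4.1 and 4.2, the program (2) is proper, has at most $d-2$ rows, and satisfies the hypotheses of Lemma 3.5. Put

$$S'=J_1\cup\dots\cup J_t,\qquad R=S\setminus S',\qquad J=J_{t+1}\subseteq R,\qquad\rho=|J|,$$

$$\Omega=k(2k)^d,\qquad\delta=1/\Omega.$$

By (4) and the linearity of reduced costs, every multiplier satisfies

$$\delta\,\|r_R\|_1\le\max_{j\in J_i}|r_j|\qquad(i=1,\dots,t). \tag{5}$$

Consequently, a duality gap of at most $\delta\|r_R\|_1$, with $r_R\neq0$, allows Lemma 3.1 to delete a bound in each of the sets $J_1,\dots,J_t$. Our task is to reach this gap without solving a program that contains all of $R$.

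### 4.1. The Surrogate Model.

For $j\in R$, let $g_j\in\mathbf R^J$ be the coefficient vector of $\bar a_j$ in the basis indexed by $J$. Let $G$ be the matrix with columns $g_j$. Then

$$A_R=A_JG,\qquad c_R=G^Tc_J,\qquad r_R=G^Tr_J,\qquad g_j=e_j\ \ (j\in J).$$

Define the norm $h(w)=\|G^Tw\|_1$. By (4), $\sum_{j\in R}\|g_j\|_1\le\Omega$, and so $h(w)\le\Omega\|w\|_1$.

The variables in $R$ enter the objective and the equations only through $p=Gx_R$. We replace the set of possible values of $p$ by a box and a single inequality. For $w$ with $h(w)\le1$, let $Q(w)$ be the problem

$$\begin{array}{ll}\text{minimize}&c_{S'}^Tx_{S'}+c_H^Tx_H+c_J^Tp\\[2pt]\text{subject to}&A_{S'}x_{S'}+A_Hx_H+A_Jp=b,\\[2pt]&w^Tp+\zeta=1-\delta,\\[2pt]&\|x_{S'}\|_\infty\le1,\quad\|p\|_\infty\le\Omega,\quad x_H\ge0,\quad\zeta\ge0.\end{array}$$

After scaling $p$, this is a program with $m'+1$ rows and at most $d(t+1)$ boxed variables. It is proper, because a dual feasible multiplier of (2) can be extended by zero on the new row.

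**LEMMA 4.1.** *Let $((y,-\lambda),\tau)$ be dual feasible for $Q(w)$, with dual value $D_Q$. Then $\pi=(y,\tau)$ is dual feasible for (2), and*

$$D_Q\le D(\pi)+\delta\|r_R\|_1.$$

*Proof.* Dual feasibility for $Q(w)$ says that $r_H\ge0$ and $\lambda\ge0$. The dual value is

$$D_Q=b^Ty-\|r_{S'}\|_1-(1-\delta)\lambda-\Omega\|r_J+\lambda w\|_1.$$

By the triangle inequality and $h(w)\le1$,

$$\|r_R\|_1=h(r_J)\le\lambda h(w)+h(r_J+\lambda w)\le\lambda+\Omega\|r_J+\lambda w\|_1.$$

Multiplying this by $1-\delta$ and substituting, we obtain

$$D_Q\le b^Ty-\|r_{S'}\|_1-(1-\delta)\|r_R\|_1=D(\pi)+\delta\|r_R\|_1.\qquad\square$$

### 4.2. Identifying the Nearer Bounds.

A solution of $Q(w)$ need not correspond to a feasible point of (2). We choose several vectors $w$ so that a convex combination of the solutions does.

The procedure keeps two lists of points in $\mathbf R^J$. The list $\mathcal P$ holds the $p$-parts of surrogate solutions. Each point of the list $\mathcal Z$ has the form $z=G\xi$ with $\|\xi\|_\infty\le1$, and is stored together with $\xi$.

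**PROCEDURE 1** (Nearer Bound Identification).

**Step 0.** *Compute $J_1,\dots,J_{t+1}$ and $G$. Set $\mathcal P=\emptyset$, $\mathcal Z=\{\pm e_j:j\in J\}$, and $\beta=\delta/(4\rho\Omega)$.*

**Step 1.** *Run the method of Lemma 3.6, and respond to each proposed $w$ as follows.*

- *If $h(w)>1$, add $z=G\operatorname{sign}(G^Tw)$ to $\mathcal Z$ and respond with $z$.*
- *If $h(w)\le1$, certify $Q(w)$. If it is infeasible, take $\pi$ from its certificate as in Lemma 4.1 and go to Step 3. Otherwise add the optimal $p$ to $\mathcal P$. Go to Step 2 if $p=0$, and respond with $-p$ if not.*

**Step 2.** *Construct the feasible point $\hat x$ of Lemma 4.2. Take $\pi$ from the certificate of a surrogate program whose optimal value is the largest among those solved.*

**Step 3.** *Put $\gamma=\delta\|r_R\|_1$. If $\gamma>0$, delete bounds as in Lemma 3.1. If $\gamma=0$, return $\hat x$ when $\tau=1$, and report infeasibility when $\tau=0$.*

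**LEMMA 4.2.** *If Step 2 is reached, then in $qN$ operations we can construct a feasible point $\hat x$ of (2) whose objective value is at most the largest optimal value of the surrogate programs solved.*

*Proof.* The first proposal is $w=0$, so $\mathcal P$ is nonempty. We claim that

$$\operatorname{conv}\mathcal P\ \cap\ (1-\delta/2)\operatorname{conv}\mathcal Z\ne\emptyset. \tag{6}$$

This is clear if $0\in\mathcal P$. Otherwise the ellipsoid method has run to completion. Suppose that (6) fails. Since $\mathcal Z$ contains all the vectors $\pm e_j$, a separating vector $w^*$ can be scaled so that

$$\max_{z\in\mathcal Z}z^Tw^*=1,\qquad\min_{p\in\mathcal P}p^Tw^*>1-\delta/2.$$

Consider any $w'$ with $\|w'-(1-\delta/4)w^*\|_\infty\le\beta$. All points in both lists have $\ell_1$-norm at most $\rho\Omega$, and $\rho\Omega\beta=\delta/4$. Therefore

$$z^Tw'\le1\quad(z\in\mathcal Z),$$

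$$p^Tw'\ge(1-\delta/4)(1-\delta/2)-\delta/4\ge1-\delta\quad(p\in\mathcal P).$$

In particular $w'\in[-1,1]^\rho$.

When a point $z$ was generated by a proposal $w$, we had $z^Tw=h(w)>1$. When a point $p$ was generated, we had $p^Tw\le1-\delta$. Thus $w'$ satisfies every cut. A cube of volume $(2\beta)^\rho$ survives, contrary to Lemma 3.6. This proves (6).

Round the coordinates of all listed points to within $\delta/8$, using bisection. By (6), there are convex weights $\mu,\nu$ for which the rounded version of

$$\eta=\sum_i\mu_ip^i-(1-\delta/2)\sum_v\nu_vz^v$$

has maximum norm at most $\delta/4$. Finding such weights is a rational linear feasibility problem whose encoding length is polynomial in $d$ and $\log k$. It therefore takes $q$ operations [11]. For the weights found, the unrounded vector satisfies $\|\eta\|_\infty\le\delta/2$.

Extend $\eta$ by zeros from $J$ to $R$. Let $x^i$ be the $x$-part of the surrogate solution that produced $p^i$, and define

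$$\hat x_{S'\cup H}=\sum_i\mu_ix^i,\qquad\hat x_R=(1-\delta/2)\sum_v\nu_v\xi^v+\eta.$$

This point satisfies all bounds, and $G\hat x_R=\sum_i\mu_ip^i$. Hence $A\hat x=b$, and $c^T\hat x$ is the $\mu$-average of the surrogate optimal values. □

**THEOREM 4.3.** *Let (2) be proper, with at most $d-2$ rows and at least $d(t+1)$ boxed variables, all with nonzero extended columns. Procedure 1 either solves it, or makes at least $t$ boxed variables one-sided while preserving properness and the optimal set.*

*The procedure certifies $O(d^3\log N)$ proper programs, each with one additional row, at most $N+1$ columns, and at most $d(t+1)$ boxed variables. Its remaining work is at most $qN$.*

*Proof.* If a surrogate program is infeasible, its certificate has $\tau=0$ and $D_Q>0$. Lemma 4.1 then gives $-D(\pi)<\gamma$.

Otherwise $\tau=1$, and Lemmas 4.2 and 4.1 give

$$c^T\hat x\le D_Q\le D(\pi)+\gamma.$$

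If $\gamma=0$, identity (3) shows that the program is infeasible in the first case, and that $\hat x$ is optimal in the second. If $\gamma>0$, Lemma 3.1 applies. By (5), its set $E$ meets each of the disjoint sets $J_1,\dots,J_t$.

The operation counts follow from Lemmas 3.5, 3.6 and 4.2, since $\log(1/\beta)=O(d\log k)$. □

### 4.3. From an Optimal Solution to the Optimal Face.

Near a known solution, each variable has at most one relevant bound. Standard programs therefore suffice for the rest of the work. In this subsection the data and the variables are those of (1).

**LEMMA 4.4.** *Given an optimal solution $x^*$ of (1), the optimal partition and a strictly complementary pair can be found at cost $q(C+n)$.*

*Proof.* Form a list $\mathcal G$ that contains $\bar a_j$ whenever $x_j^*<u_j$, and $-\bar a_j$ whenever $x_j^*>l_j$. Call a vanishing nonnegative combination of its members a *relation*.

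A relation defines a direction $\Delta x$ that is feasible at $x^*$ and satisfies $A\Delta x=0$ and $c^T\Delta x=0$. Conversely, $x-x^*$ defines a relation for every optimal $x$.

Let $W$ be the largest subspace contained in the cone generated by $\mathcal G$. A member of $\mathcal G$ has a positive coefficient in some relation exactly when it lies in $W$. Hence

$$\mathcal B=\{j:\bar a_j\in W\},$$

and $x^*$ shows how the other indices divide between $\mathcal N_l$ and $\mathcal N_u$.

To find the members of $\mathcal G$ in $W$, maintain a subspace $W'\subseteq W$ with a basis taken from $\mathcal G$, starting with $W'=\{0\}$. Ask whether some convex combination of the members outside $W'$ lies in $W'$. If the basis of $W'$ is included with both signs, this is a standard program with zero objective and $m+2$ rows.

If the answer is yes, the members used in the combination belong to $W$, and we enlarge $W'$ by them. If it is no, then no relation uses a member outside $W'$, and we are done. At most $m+2$ questions are asked.

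A sum of relations is a relation. Thus one more standard program finds a relation whose coefficients are at least one on all members in $W$. A step from $x^*$ in the corresponding direction, shorter than the ratio test allows, puts every variable in $\mathcal B$ strictly between its bounds.

Finally, consider the following system in $y$ and a real unknown $\theta$:

$$\theta\ge1,\qquad\theta c_j-a_j^Ty\ \begin{cases}\ge1,&j\in\mathcal N_l,\\=0,&j\in\mathcal B,\\\le-1,&j\in\mathcal N_u.\end{cases}$$

It is consistent by the Goldman–Tucker theorem. Solve it by Lemma 3.2(a) and return $y/\theta$. The cost bound follows from Lemma 3.4. □

## 5. Complexity Results.

### 5.1. The Reduction.

**THEOREM 5.1.** *Let $L\ge1$ and $d=m+L+2$. Suppose that small programs, which have at most $3d$ rows and $O(d^2\log d)$ columns, can be solved at expected cost $C\ge1$.*

*There is a Las Vegas algorithm that, for arbitrary real data, either reports that (1) has no optimal solution or returns its optimal partition and a strictly complementary pair. Its expected cost is at most*

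$$(d\log n)^{O(L)}\;n\,\bigl(n^{1/L}+C\bigr), \tag{7}$$

*where the constant in the exponent is absolute. In addition:*

*(a) After deleting at most $L$ rows and applying known positive row and column scalings, every matrix passed to the solver has all its entries in $\{0,\pm1\}\cup\{\pm A_{ij}\}$.*

*(b) Suppose that $L$ is fixed, the data are rational, and the solver returns solutions of polynomial encoding length. Then all numbers in the reduction have polynomial encoding length.*

*Proof.* Bring (1) to form (2). By Farkas' lemma, (2) is proper exactly when the system

$$A_Hz=0,\qquad c_H^Tz=-1,\qquad z\ge0$$

is infeasible. Lemma 3.4 decides this. If (2) is not proper, it has no optimal solution.

Otherwise there are at most $n\le k_L$ boxed variables. We solve (2) by Lemma 3.4, using Algorithm 1 at level $L$ for the lean programs, and finish with Lemma 4.4. Correctness follows from Theorem 4.3 by induction on the level. That theorem applies in Step 3 of Algorithm 1 because, with $t=F^{\,i-1}$,

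$$|S|>k_{i-1}=2dt\ge d(t+1).$$

The same inequality shows that the surrogate programs have at most $k_{i-1}$ boxed variables. They have at most $m+L-(i-1)$ rows, as level $i-1$ requires.

We turn to the cost. Since $F\le2n^{1/L}$, we have $F^L\le2^Ln$. Every program that arises therefore has $\log N=O(d+\log n)$, and we may take $q=(d\log n)^{O(1)}$ throughout.

Let $T_i$ be the cost of Algorithm 1 on lean programs at level $i$. At level zero there are at most $2d$ boxed variables. The program passed to the solver is small, and $T_0\le C+q$.

At level $i\ge1$ there are at most $k_i+s+2d\le qF^{\,i}$ columns. Procedure 1 is applied at most $k_i/F^{\,i-1}=2dF$ times. Theorem 4.3 and Lemma 3.4 give

$$T_i\le qF\,\bigl(T_{i-1}+C+F^{\,i}\bigr).$$

Put $U_i=T_i/F^{\,i}+C+F$. Then $U_i\le(q+1)U_{i-1}$, and so

$$T_L\le F^L(q+1)^L(2C+q+F).$$

This proves (7).

For (a), the original equations contain only multiples of columns of $A$, signed unit columns and zero columns. Each level of recursion adds one arbitrary row. The bound equations added at level zero can be rescaled, together with their slacks, to have unit entries. Lemma 3.2 only copies or negates columns, adds unit columns, and deletes rows. The properness test and Lemma 4.4 use no recursion, and their only arbitrary row is $c^T$.

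For (b), consider one call of Algorithm 1. Its data change only through sign changes of columns and the addition of signed columns to $b$. The numbers $\Omega$, the proposals $w$, the sampling weights and the weights $\mu,\nu$ have lengths polynomial in $d$ and $\log n$. The numbers produced by Gaussian elimination are quotients of minors.

The vector built in Lemma 3.2(a) is a lexicographic extreme point of the given system, after the coordinates that were set to zero are fixed. It is thus a vertex, and has polynomial length.

It follows that lengths grow at most polynomially in passing from one level to the next, for both inputs and outputs. Since $L$ is fixed, they remain polynomial. In Lemma 4.4 the bases consist of input columns, so no growth accumulates there. □

### 5.2. Consequences.

Fix $\varepsilon\in(0,1]$ and take $L=\lceil4/\varepsilon\rceil$. Multiplicative constants may now depend on $\varepsilon$, and (7) becomes

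$$O\bigl(n^{1+\varepsilon/2}\,m^{O(1/\varepsilon)}\,C\bigr). \tag{8}$$

By distinguishing whether $P\le n^{\varepsilon/2}$, we also see that

$$n^{1+\varepsilon/2}P\le n^{1+\varepsilon}+P^{2+2/\varepsilon}\qquad(P\ge1). \tag{9}$$

In the corollaries, to *identify the optimal face* means to produce the output of Theorem 5.1.

**COROLLARY 5.2.** *For arbitrary real data and fixed $\varepsilon\in(0,1]$, the optimal face of (1) can be identified in an expected number $n^{1+\varepsilon}2^{O(\sqrt{m\log m})}$ of operations.*

*Proof.* A linear program with $v$ variables and $N$ inequalities can be solved in an expected number $(vN)^{O(1)}2^{O(\sqrt{v\log N})}$ of arithmetic operations [13, 14]. Applied to the dual of a small program, this gives its optimal value or shows that it is infeasible.

To obtain a primal solution, examine the columns in turn and delete each one whose removal leaves the value unchanged. A basic optimal solution must use all the remaining columns. They are therefore independent, and one linear system gives the solution.

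Thus $C=2^{O(\sqrt{d\log d})}$, and (8) applies. □

**COROLLARY 5.3.** *For each fixed $\varepsilon\in(0,1]$ there is a constant $\kappa$ with the following property. Let $A$ be an integer matrix with entries of magnitude at most $\alpha$, where $\alpha\ge2$. Let $b$, $c$ and the finite bounds be arbitrary rationals. Then the optimal face of (1) can be identified in an expected number*

$$O\bigl(n^{1+\varepsilon}+(m\log\alpha)^\kappa\bigr)$$

*of operations, on numbers of polynomial encoding length.*

*Proof.* Tardos [21] solves a rational linear program in a number of operations polynomial in the encoding length of its constraint matrix alone. Norton, Plotkin, and Tardos [18] extend this to programs with a fixed number of additional rows and columns whose entries are arbitrary. By Theorem 5.1(a), we may therefore take $C$ polynomial in $m$ and $\log\alpha$, of a degree depending on $L$. Now use (8), (9) and Theorem 5.1(b). □

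**COROLLARY 5.4.** *Suppose that linear programming has a strongly polynomial algorithm. Then, for rational data and fixed $\varepsilon\in(0,1]$, the optimal face of (1) can be identified in an expected number*

$$O\bigl(n^{1+\varepsilon}+m^{O(1/\varepsilon^2)}\bigr)$$

*of operations, on numbers of polynomial encoding length.*

*Proof.* Take $C=d^{O(1)}$, and use (8), (9) and Theorem 5.1(b). □

The preprint [20] announces a strongly polynomial algorithm whose operation count has degree 50. We have not verified it, and no other result here depends on it. By Corollary 5.4, the degree of any such algorithm affects only the term in $m$.

When $b=0$ and all bounds are $\pm1$, the dual of (1) is

$$\min_y\ \sum_{j=1}^n|c_j-a_j^Ty|.$$

The three corollaries, each under its own hypotheses, therefore give exact algorithms for least absolute deviations regression with $n$ observations and $m$ parameters. Bounds that are not symmetric about zero give quantile regression. Portnoy and Koenker [19] accelerate these problems by predicting the signs of residuals from a subsample, with an analysis that rests on statistical assumptions. The bounds above need no such assumptions.

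## 6. Concluding Remarks.

Up to a factor $n^\varepsilon$ and a polynomial in $m$, identifying the optimal face of a bounded variable program costs no more in expectation than solving one small standard program per variable. The key information is the one used in the weights of [23], namely which bound is nearer. It can be established rigorously for many variables at a time, long before the optimal partition is known.

The results are bounds on exact arithmetic operations. Their polynomial factors are large, and we make no claim about practical performance. For fixed $m$, the linear-time methods of [16, 25] remain asymptotically faster.

Two questions are left open. The first is whether $n^\varepsilon$ can be replaced by a power of $\log n$ while the overhead stays polynomial in $m$. The second is whether the reduction can be made deterministic. Randomness enters it only through Lemma 3.3.
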